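# THE $\mathcal O(K)$ BARRIER IN MULTI-TASK LEARNING: A PASS-COMPLEXITY DICHOTOMY AND A CHARACTERIZATION OF α-FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient manipulation methods for multi-task learning typically spend one backward pass on each of $K$ tasks. We study when this cost can be avoided, given black-box access to weighted gradients and directional derivatives in high dimension. For uniformly continuous aggregation rules, on bounded gradients away from Pareto stationarity, we prove a dichotomy for deterministic algorithms. Either every accuracy is attainable with a number of passes independent of $K$, or some fixed accuracy requires $\Omega(K)$ passes. One invariance property decides which case holds.

We then characterize α-fairness by its cost. Among weakly continuous rules that are homogeneous, non-conflicting and consistent, exactly the α-fair rules can be approximated deterministically in $o(K)$ passes. Among weakly continuous rules invariant to rescaling each loss, only Nash-MTL can. PCGrad (averaged over task orders), UPGrad, ConFIG and one-step DiBS-MTL need $\Omega(K)$ deterministic passes at constant accuracy. For $K$ divisible by four, they need $\Omega(K)$ randomized passes at accuracy of order $1/K$.

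## 1 INTRODUCTION

Multi-Task Learning (MTL) trains one model on $K$ losses whose gradients may conflict. A gradient manipulation method resolves the conflict with a rule that maps the $K$ gradients to one direction. PCGrad (Yu et al., 2020) and UPGrad (Quinton & Rey, 2024) use projections. IMTL-G (Liu et al., 2021) and ConFIG (Liu et al., 2025) equalize angles. Nash-MTL (Navon et al., 2022) and FairGrad (Ban & Ji, 2024) maximize an α-fair utility. Their standard implementations all compute $K$ separate gradients.

ROWA (Anonymous, 2027) observes that the α-fair weight equation involves the gradients only through the loss decreases along the current direction. It uses this to adapt task weights with one weighted backward pass per step. It is tempting to expect a similar shortcut for every other method. This leads to the converse of ROWA's question:

*Which aggregation rules can be computed without paying for all the task gradients, and is α-fairness special among them?*

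The answer depends on an operation that we call a *split*. In its simplest form, it replaces two copies of a gradient $g$ by $g+h$ and $g-h$, where $h$ is orthogonal to all the original gradients. The α-fair rules ignore splits. We show that a deterministic algorithm with few passes cannot detect them. Our contributions follow. All concern rules that respect isometries and treat duplicated tasks as added weight (PCGrad is handled separately), and all lower bounds are in high dimension.

- **A dichotomy.** A weakly continuous rule that reacts to some split needs $\Omega(K)$ deterministic passes at constant accuracy. A uniformly continuous rule that ignores splits needs a number independent of $K$, for bounded gradients with a fixed margin (Theorem 1).
- **A characterization.** In two axiomatic classes of weakly continuous rules, the α-fair rules are the only ones with sublinear deterministic cost (Theorem 2). The axioms of the second class mention neither α nor a utility function.
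- **Randomization and reuse.** Under a Lipschitz condition, every other rule in the second class needs $\Omega(K)$ randomized passes at accuracy of order $1/K$, for $K$ divisible by four (Theorem 3). With $L$-smooth losses and step length $\eta$, the deterministic lower bound becomes $\Omega(K\min\{1,L\eta\})$ passes per step over long runs (Corollary 1).
- **Existing methods.** These lower bounds hold for order-averaged PCGrad, UPGrad, ConFIG and one-step DiBS-MTL (Corollary 2).

## 2 RELATED WORKS

**Gradient-oriented and loss-oriented methods.** Quinton & Rey (2024) compare aggregation rules by their properties, and Hu et al. (2026) give a common convergence analysis. FAMO (Liu et al., 2023), Chen et al. (2026) and ROWA avoid task-specific gradients for particular objectives. Xu et al. (2025) recompute the weights periodically. We ask which rules admit any such saving. Surrogates based on a shared representation (Sener & Koltun, 2018) use the network's structure and lie outside our model.

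**Query complexity.** The closest results concern one rule. Maximizing the smallest utility, the case $\alpha=\infty$, to additive error $\epsilon$ takes $\tilde\Theta(\epsilon^{-2/3})$ deterministic matrix-vector products (Kornowski & Shamir, 2024; Karmarkar et al., 2026). Sun et al. (2019) and Meyer et al. (2021) bound the cost of particular matrix quantities, such as the trace. We know of no earlier classification of aggregation rules by their cost.

**Axiomatic characterizations.** The rescaling in Theorem 2(a) follows Nash (1950), with a computational requirement in place of independence of irrelevant alternatives. Our consistency axiom is modeled on Young (1975). Lensberg (1987) derives separable welfare functions from a different consistency axiom. Jordan (1982) and Segal (2007) characterize economic mechanisms by the information they require.

**Notations.** $\delta_g$ is the point mass at $g$, $\|\cdot\|$ is the Euclidean norm, and $W_2$ is the 2-Wasserstein distance. The matrix $G\in\mathbb R^{K\times D}$ has the task gradients $g_i$ as its rows. All measures have finite support.

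## 3 PRELIMINARIES

### 3.1 AGGREGATION RULES AND THE α-FAIR FAMILY

Gradients $g_i$ with preferences $c_i>0$ summing to one define the measure $\mu=\sum_ic_i\delta_{g_i}$. Its *margin* is $\operatorname{dist}(0,\operatorname{conv}\{g_i\})=\max_{\|z\|\le1}\min_i\langle g_i,z\rangle$. We call $\mu$ an *instance* if the margin is positive, which means that the model is not Pareto stationary. Let $\mathcal M(B,\gamma)$ be the set of instances with all $\|g_i\|\le B$ and margin at least $\gamma$.

A *rule* $R$ assigns a unit vector to every instance in every dimension, commutes with linear isometries, and satisfies $R(\delta_g)=g/\|g\|$. Reflection across the span of the gradients shows that $R(\mu)$ lies in that span. We extend $R$ to positive measures by normalizing their mass.

For $0<\alpha<\infty$, the α-fair rule $R_\alpha$ maximizes $\sum_ic_i\langle g_i,d\rangle^{1-\alpha}/(1-\alpha)$ subject to $\|d\|\le1$ and $Gd\ge0$. At $\alpha=1$ the utility is the logarithm, and $R_1$ is Nash-MTL. The maximizer is a unique unit vector. It improves every task strictly, since the marginal utility at zero is infinite. Hence, for a unit vector $d$,

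$$R_\alpha(\mu)=d\iff u_i:=\langle g_i,d\rangle>0\ \ \forall i\quad\text{and}\quad\sum_ic_iu_i^{-\alpha}(g_i-u_id)=0.\tag{1}$$

The weak continuity that we require is the following.

**Assumption 1 (Stability).** For every instance $\mu$, we have $R(\mu')\to R(\mu)$ as $\mu'\to\mu$ in total variation with $\operatorname{supp}\mu'\subseteq\operatorname{conv}\operatorname{supp}\mu$.

A stable rule may still react sharply to a new conflicting task of small weight. The rules $R_\alpha$ are stable (Appendix E).

### 3.2 THE SCALABILITY BARRIER AS A QUERY PROBLEM

A *backward pass* returns $G^\top v$ for a chosen $v\in\mathbb R^K$. A *forward pass* returns $Gz$ for a chosen $z\in\mathbb R^D$, and is the exact form of the loss-decrease feedback in ROWA. Queries are adaptive, the preferences are known, and all other computation is free. An output is *$\epsilon$-accurate* if it lies within $\epsilon$ of $R(\mu)$.

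Every rule can be computed with $K$ backward passes. We call $R$ *sublinear* if, for all $\epsilon,B,\gamma>0$, a deterministic algorithm is $\epsilon$-accurate on the equal-preference instances in $\mathcal M(B,\gamma)$ using $o(K)$ passes, uniformly in $D$.

## 4 WHICH RULES ESCAPE THE BARRIER

Section 4.1 gives the dichotomy, Section 4.2 characterizes α-fairness, and Section 4.3 treats whole training runs.

### 4.1 SPLITS AND THE DICHOTOMY

**Definition 1.** The instance $\mu$ is a *split* of $\nu$ if it is the law of $s+h$, where
$$s\sim\nu,\qquad h\perp\operatorname{span}\operatorname{supp}\nu,\qquad\mathbb E[h\mid s]=0.$$
A rule is *split-invariant* if $R(\mu)=R(\nu)$ for every such pair.

Splitting preserves the margin, because the convex hull for $\nu$ is both a subset and an orthogonal projection of the hull for $\mu$. By (1), every $R_\alpha$ is split-invariant.

**Theorem 1.** *Let $R$ be stable.*

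*(a) If $R$ is not split-invariant, there are $\epsilon,\kappa,B,\gamma,D_0>0$ such that the following holds for all large $K$ and all $D\ge D_0$. Every deterministic algorithm that is $\epsilon$-accurate on the equal-preference instances in $\mathcal M(B,\gamma)$ uses, on one of them, more than $\kappa K$ backward passes or more than $D-D_0$ forward passes.*

*(b) Suppose that $R$ is split-invariant and uniformly $W_2$-continuous on each $\mathcal M(B,\gamma)$, with a modulus independent of $D$. Then for all $\epsilon,B,\gamma>0$, a deterministic algorithm is $\epsilon$-accurate on $\mathcal M(B,\gamma)$ with a number of passes independent of $K$, $D$ and the preferences.*

In case (a), forming the whole Jacobian by rows or by columns is optimal up to a constant factor. Together, the two parts show that a uniformly continuous rule with sublinear cost has bounded cost. The proof, in Appendix A, has two steps.

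**Step 1) Hiding a split.** Any $m$ backward passes impose $\mathcal O(m)$ linear constraints on how the tasks may be split. We satisfy them exactly while splitting all but $\mathcal O(m)$ tasks as prescribed. The answers to the queries stay the same and the correct output changes.

**Step 2) Learning everything except splits.** We repeatedly group the tasks by their responses to forward passes and compute the mean gradient of each group. After boundedly many rounds, the true instance is close to a split of the group means.

**Remark 1.** The bound in (b) is a tower of exponentials, so its value is qualitative. It also does not cover $R_\alpha$, which is sensitive to conflicting tasks of small weight. Proposition 1 treats $R_\alpha$ directly.

### 4.2 A CHARACTERIZATION OF α-FAIRNESS

A rule has *exponent* α if changing the units of the losses is equivalent to changing their preferences:
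$$R\Big(\sum_ic_i\delta_{\lambda_ig_i}\Big)=R\Big(\sum_ic_i\lambda_i^{1-\alpha}\delta_{g_i}\Big)\qquad\text{for all }\lambda_i>0.$$
Exponent one is the usual invariance to rescaling each loss. Our second class is defined by three properties.

- **Homogeneous.** Multiplying all gradients by the same positive number does not change the output.
- **Non-conflicting.** The output is a nonnegative combination of the gradients and has positive inner product with each of them.
- **Consistent.** If $R(\sigma)=d$ and $d$ has positive inner product with every gradient of $\mu$, then $R(\sigma+\mu)=d$ if and only if $R(\mu)=d$.

Consistency says that a group of tasks that agrees with the outcome can be added or removed. Every $R_\alpha$ has these properties, but so do many other rules. For example, one may maximize $\sum_ic_i\|g_i\|^bU(\langle g_i,d\rangle/\|g_i\|)$ for any real $b$ and any smooth, increasing, strictly concave $U$ with $U'(0^+)=\infty$. Sublinear cost reduces this class to one parameter.

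**Theorem 2.** *Let $R$ be stable.*

*(a) If $R$ has exponent $\alpha\in(0,\infty)$, then $R$ is sublinear if and only if $R=R_\alpha$. In particular, Nash-MTL is the only stable sublinear rule that is invariant to rescaling each loss.*

*(b) If $R$ is homogeneous, non-conflicting and consistent, then $R$ is sublinear if and only if $R=R_\alpha$ for some $\alpha\in(0,\infty)$.*

*Theorem 1(a) applies to every other rule in either class.*

Necessity is proved in Appendix B. Sufficiency follows from the next bound, which adapts the projection method of Haugazeau (1968) and Li & Long (2002). Its proof is in Appendix D.

**Proposition 1.** *For every $\alpha\in(0,\infty)$ and all preferences, $R_\alpha$ can be computed to accuracy $\epsilon$ on $\mathcal M(B,\gamma)$ with $\lceil16B^2/(\gamma\epsilon)^2\rceil$ deterministic passes of each kind.*

Randomization can help at constant accuracy. For instance, sampling tasks approximates the sum of normalized gradients. We now show that it does not remove the barrier at high accuracy. Let $s,\bar s$ be nonzero vectors of equal length that are not opposite. For a matrix $\Xi$ with rows $\xi_1,\dots,\xi_n$ orthogonal to both, define the *twin instance*

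$$\nu[\Xi]=\frac12\delta_{\bar s}+\frac1{4n}\sum_{j=1}^n\big(\delta_{s+\xi_j}+\delta_{s-\xi_j}\big).\tag{2}$$

It is a split of $\nu[0]$.

**Assumption 2 (Lipschitz response to twins).** For all such $s,\bar s$ and every $\rho>0$, the map $\Xi\mapsto R(\nu[\Xi])$ is Lipschitz in the norm $\|\Xi\|_F/\sqrt n$ on matrices with rows of norm at most $\rho$. The constant is independent of the size of $\Xi$.

**Theorem 3.** *Let $R$ be homogeneous, non-conflicting and consistent, and let it satisfy Assumptions 1 and 2. If $R$ is not α-fair, there are $\kappa,B,\gamma>0$ such that the following holds for all large $n$, all $K$ divisible by $4n$, and all $D\ge n+2$. A randomized algorithm that is $(\kappa/n)$-accurate with probability at least $2/3$ on each equal-preference instance in $\mathcal M(B,\gamma)$ needs at least $\kappa n$ passes in the worst case.*

The proof is in Appendix C. With $K=4n$, accuracy of order $1/K$ costs $\Omega(K)$ passes. The hard inputs are twin instances. On these the α-fair utilities do not depend on $\Xi$, so Proposition 2(a) below computes $R_\alpha$ to the same accuracy in $\mathcal O(\log K)$ passes.

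### 4.3 PER-STEP COST DURING TRAINING

A training method can reuse information from earlier steps. Consider a deterministic method that takes $T$ steps $\theta_{t+1}=\theta_t-\eta d_t$ with equal preferences. It makes at most $Q$ queries at points of its choice, each asking for all loss values, a forward pass or a backward pass.

**Corollary 1.** *Take the rule and constants of Theorem 1(a), with $K$ large and $D>2Q+D_0$. Suppose that, for all $L$-smooth losses, $d_t$ is $\epsilon$-accurate whenever the gradients at $\theta_t$ form an instance in $\mathcal M(B,\gamma)$. Then on some linear losses the number of backward passes is at least*
$$\kappa K\Big\lfloor\frac{T}{\lceil48B/(L\eta)\rceil}\Big\rfloor .$$

For comparison, Algorithm 1 tracks the α-fair direction with one backward pass per step. It combines ROWA's loss feedback with a standard contraction. By (1), a unique positive multiple $x^*$ of $R_\alpha(\mu)$ satisfies $x^*=\sum_ic_i\langle g_i,x^*\rangle^{-\alpha}g_i$. Given $u_0>0$, put
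$$\phi(u)=\max\{u,u_0\}^{-\alpha},\qquad M=u_0^{-\alpha},\qquad A=1+\alpha u_0^{-\alpha-1}.$$

**Algorithm 1** One-pass α-fair tracking. Start from $\theta_0$ and $x_0=0$, and repeat:

1. Set $\theta_{t+1}=\theta_t-\eta x_t$.
2. Record $\hat u_i=(l_i(\theta_t)-l_i(\theta_{t+1}))/\eta$ for every task.
3. With one backward pass, set $x_{t+1}=(1-\frac1A)x_t+\frac1A\sum_ic_i\phi(\hat u_i)\nabla l_i(\theta_{t+1})$.

**Proposition 2.** *(a) If $\|g_i\|\le1$ and $\langle g_i,x^*\rangle\ge u_0$ for all $i$, then $\lceil A\log(2/\epsilon)\rceil$ passes of each kind compute $R_\alpha$ to accuracy $\epsilon\in(0,1)$.*

*(b) If these conditions hold at every iterate and the losses are $L$-smooth, then Algorithm 1 satisfies*
$$\|x_t-x^*(\theta_t)\|\le(1-1/A)^tM+A^2M^2L\eta .$$

No constant here depends on $K$. Both results are proved in Appendix D.

## 5 CONSEQUENCES FOR EXISTING METHODS

**1) Rules.** We consider the normalized directions of four methods.

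- UPGrad averages the projections of the gradients onto the cone $\{x:Gx\ge0\}$.
- PCGrad takes each gradient through the other tasks in random order, projects away each conflict it meets, and averages the results. We take the expectation over orders before normalizing.
- ConFIG takes the least-norm minimizer of $\sum_ic_i(\langle g_i,x\rangle/\|g_i\|-1)^2$. This is a least-squares form of the equal-angle condition of IMTL-G.
- One-step DiBS-MTL (Murthy et al., 2025) averages the normalized gradients.

**2) Evaluation on twins.** In (2), take orthonormal $s=e_1$ and $\bar s=e_2$, and assume $|\langle\xi_j,\xi_l\rangle|\le1$ for $j\ne l$. Put $r_j=\|\xi_j\|^2$. Each method outputs the direction of $\Phi e_1+e_2$, with $\Phi$ given in Table 1.

Table 1: Response to splitting. A bar denotes the average over $j$.

| Rule | $\Phi$ | All $r_j=0$ | All $r_j=3$ |
|---|---|---|---|
| α-fair | $1$ | $1$ | $1$ |
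| PCGrad, UPGrad | $\overline{\max\{1,2r_j/(1+r_j)\}}$ | $1$ | $3/2$ |
| ConFIG | $\overline{(1+r_j)^{-1/2}}\big/\overline{(1+r_j)^{-1}}$ | $1$ | $2$ |
| One-step DiBS-MTL | $\overline{(1+r_j)^{-1/2}}$ | $1$ | $1/2$ |

**Corollary 2.** *The conclusions of Theorem 1(a), Theorem 3 and Corollary 1 hold for each of these four methods.*

Appendix E verifies the table and proves the corollary.

## 6 CONCLUSION

For uniformly continuous rules, split invariance decides whether the deterministic cost of gradient aggregation is bounded or linear in the number of tasks. Within the two stable classes of Theorem 2, the α-fair family targeted by ROWA contains every rule for which a sublinear deterministic implementation exists. These are worst-case results about reproducing a rule from exact black-box queries. They do not compare the test performance of the rules, and they leave open the classification for randomized algorithms at constant accuracy.

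## A PROOF OF THEOREM 1

### A.1 THE LOWER BOUND

Fix a split $\mu$ of $\nu$ with $\|R(\mu)-R(\nu)\|=5\epsilon>0$. Let $(s_a,h_a)$, $a\in[k]$, be the values of $(s,h)$, and put $\pi_a=\Pr(h=h_a\mid s=s_a)$. Define
$$S=\operatorname{span}\{s_a\},\quad H=\operatorname{span}\{h_a\},\quad D_0=\dim S+\dim H,\quad B=\max_a\|s_a+h_a\|.$$
Let $\gamma$ be the common margin. Choose $\sigma_1,\dots,\sigma_K\in\operatorname{supp}\nu$ whose empirical law $\nu_K$ is within $\mathcal O(1/K)$ of $\nu$ in total variation.

**Lemma 1.** *There is $\kappa>0$ such that the following holds for large $K$. Let $v^1,\dots,v^m\in\mathbb R^K$ with $m\le\kappa K$, and let $Z\subseteq\mathbb R^D$ be a subspace of dimension at most $D-D_0$. Then there are $y_1,\dots,y_K\perp Z$ of norm at most $B$ such that:*

- *$\sum_iv_i^jy_i=0$ for every $j$;*
- *the empirical law $\mu'$ of the vectors $\sigma_i+y_i$ lies in $\mathcal M(B,\gamma)$;*
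- *$\|R(\mu')-R(\nu_K)\|\ge3\epsilon$.*

*Proof.* We use the vertex-rounding argument of the Shapley–Folkman lemma and of Beck & Fiala (1981). Since $\dim(S+Z)^\perp\ge\dim H$, an isometry fixing $S$ makes $H\perp Z$. This changes neither $\|R(\mu)-R(\nu)\|$ nor the modulus of stability at $\mu$.

Put $v^0=\mathbf 1$. Introduce a variable $x_{ia}\ge0$ whenever $s_a=\sigma_i$, subject to
$$\sum_ax_{ia}=1\quad(i\in[K]),\qquad\sum_{i:\sigma_i=s_a}v_i^j(x_{ia}-\pi_a)=0\quad(0\le j\le m,\ a\in[k]).$$
This polytope contains the point $x_{ia}=\pi_a$, so it has a vertex $x$. A vertex has at most $K+(m+1)k$ nonzero coordinates, and each task has at least one. Therefore all but $(m+1)k$ tasks have exactly one.

Set $y_i=\sum_ax_{ia}h_a$. The constraints give
$$\sum_iv_i^jy_i=\sum_iv_i^j\,\mathbb E[h\mid s=\sigma_i]=0.$$
Every $\sigma_i+y_i$ lies in $\operatorname{conv}\operatorname{supp}\mu$, so $\mu'\in\mathcal M(B,\gamma)$. The constraints with $j=0$ say that $K^{-1}\sum_ix_{ia}=\pi_a\nu_K(s_a)$. Hence $\mu'$ is within $(m+1)k/K+\mathcal O(1/K)$ of $\mu$ in total variation. For small $\kappa$ and large $K$, stability gives $\|R(\mu')-R(\mu)\|\le\epsilon$ and $\|R(\nu_K)-R(\nu)\|\le\epsilon$. ∎

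Run the algorithm on $\sigma_1,\dots,\sigma_K$, and suppose that it stays within both budgets. Apply Lemma 1 to its backward queries, with $Z$ the span of its forward queries. All answers are the same on the gradients $\sigma_i+y_i$, so the output is the same. It cannot be within $\epsilon$ of both correct directions. ∎

### A.2 THE UPPER BOUND

We use an energy increment, as in regularity lemmas (Frieze & Kannan, 1999). Choose $\zeta>0$ such that instances in $\mathcal M(\sqrt2B,\gamma)$ at $W_2$-distance at most $\zeta$ have outputs within $\epsilon$. Let $g=g_i$, where $i$ is drawn with probability $c_i$.

Maintain a partition $\mathcal P$ of the tasks, initially with one cell. One backward pass per cell gives $m=\mathbb E[g\mid\mathcal P]$. Let $\Pi$ be the projection onto the span of the values of $m$. At most $|\mathcal P|$ forward passes give $\Pi g_i$ for every $i$.

If $\mathbb E\|\Pi g-m\|^2\le\zeta^2$, output $R(\operatorname{law}m)$. To see that this is accurate, put $g'=m+(g-\Pi g)$. Since $\mathbb E[g-\Pi g\mid\mathcal P]=m-\Pi m=0$, the law of $g'$ is a split of the law of $m$. It lies in $\mathcal M(\sqrt2B,\gamma)$, and $\mathbb E\|g-g'\|^2\le\zeta^2$. Thus $R(\operatorname{law}m)=R(\operatorname{law}g')$ is within $\epsilon$ of $R(\mu)$.

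Otherwise, refine $\mathcal P$ so that the vectors $\Pi g_i$ in each cell have diameter at most $\zeta/2$. By the volume bound for coverings, $n$ cells become at most $n(1+8B/\zeta)^n$. The new conditional mean $m'$ satisfies $\|\Pi m'-\Pi g\|\le\zeta/2$, so
$$\mathbb E\|m'\|^2-\mathbb E\|m\|^2=\mathbb E\|m'-m\|^2\ge\mathbb E\|\Pi m'-m\|^2\ge\zeta^2/4.$$
There are at most $4B^2/\zeta^2$ refinements. The total number of passes is therefore bounded in terms of $B/\zeta$. ∎

## B PROOF OF THEOREM 2

By Theorem 1(a) and Proposition 1, it suffices to show that a split-invariant rule in either class is the stated α-fair rule.

### B.1 PART (a)

Let $d=R_\alpha(\mu)$ and $u_i=\langle g_i,d\rangle$. The exponent property gives
$$R(\mu)=R(\tilde\mu),\qquad\tilde\mu\propto\sum_ic_iu_i^{1-\alpha}\delta_{g_i/u_i}.$$
Write $g_i/u_i=d+h_i$, with $h_i\perp d$. Equation (1) says that $\sum_ic_iu_i^{1-\alpha}h_i=0$. Thus $\tilde\mu$ is a split of $\delta_d$, and $R(\mu)=R(\delta_d)=d$. ∎

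### B.2 PART (b)

We prove a stronger statement, which Theorem 3 also needs. Say that $R$ passes the *twin test* if $R(\nu[\Xi])=R(\nu[0])$ for every twin instance with $n=1$.

**Lemma 2.** *A stable, homogeneous, non-conflicting and consistent rule that passes the twin test equals $R_\alpha$ for some $\alpha\in(0,\infty)$.*

*Proof.* By embedding, assume $D\ge3$. Fix a unit vector $d$ and consider measures on the half-space $\{g:\langle g,d\rangle>0\}$. Let $\mathcal C$ be the set of nonzero positive measures with output $d$. Consistency makes $\mathcal C$ a convex cone, so $\mathcal W=\mathcal C-\mathcal C$ is a linear space.

If a nonzero positive $\mu$ equals $\sigma_1-\sigma_2$ with $\sigma_1,\sigma_2\in\mathcal C$, then $\mu+\sigma_2\in\mathcal C$. Consistency gives $\mu\in\mathcal C$. Writing $V(g)$ for the class of $\delta_g$ modulo $\mathcal W$, we obtain

$$R\Big(\sum_ic_i\delta_{g_i}\Big)=d\iff\sum_ic_iV(g_i)=0.\tag{3}$$

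For $u>0$ and $h\perp d$, put $V_u(h)=V(ud+h)$. This vanishes exactly when $h=0$. Symmetry and non-conflict give $R(\delta_{ud+h}+\delta_{ud-h})=d$, so $V_u$ is odd.

*Step 1: additivity.* For orthogonal $h,h'\in d^\perp$, the twin test and (3) give
$$V_u(h+h')+V_u(h-h')=2V_u(h).$$
Exchanging $h$ and $h'$ and adding gives $V_u(h+h')=V_u(h)+V_u(h')$.

We next use a device from the theory of orthogonally additive maps (Gudder & Strawther, 1975). For $a,b>0$ and orthonormal $e,e'\in d^\perp$, the vectors $ae+\sqrt{ab}\,e'$ and $be-\sqrt{ab}\,e'$ are orthogonal. Expanding $V_u$ of their sum gives $V_u((a+b)e)=V_u(ae)+V_u(be)$.

*Step 2: a weight function.* Let $g=ud+re$ with $r>0$, and let $g'=d+e$. Write $\bar g,\bar g'$ for their images under $e\mapsto-e$. For $(a,b)$ on the unit circle, put
$$\mu_{a,b}=(2+a)\delta_g+(2-a)\delta_{\bar g}+(2+b)\delta_{g'}+(2-b)\delta_{\bar g'}.$$
The function $\langle e,R(\mu_{a,b})\rangle$ is continuous by stability and odd by symmetry. It therefore has a zero, where non-conflict forces the output to be $d$. There $aV(g)+bV(g')=0$. Both vectors are nonzero, so $V(g)=\varphi(u,r)V(g')$ with $\varphi(u,r)\ne0$.

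If $\varphi(u,r)<0$, then $R(\delta_g+|\varphi(u,r)|\delta_{g'})=d$. This is impossible, because $d$ lies outside the cone of $g$ and $g'$. Hence $\varphi(u,r)>0$. It is the unique weight $c$ with $R(\delta_{ud+re}+c\,\delta_{d-e})=d$, so it does not depend on $d$, $e$ or $D$.

By Step 1, $\varphi(u,\cdot)$ is additive. Being positive, it is linear: $\varphi(u,r)=\varphi(u)r$, with $\varphi(1)=1$. Expanding $h$ in an orthonormal basis now shows that $V_1$ is linear and that $V_u=\varphi(u)V_1$. As $V_1$ is injective, (3) becomes

$$R(\mu)=d\iff u_i=\langle g_i,d\rangle>0\ \ \forall i\quad\text{and}\quad\sum_ic_i\varphi(u_i)(g_i-u_id)=0.\tag{4}$$

*Step 3: a power law.* The instance $\delta_{ud+e}+\varphi(u)\delta_{d-e}$ has output $d$. Scaling its gradients by $\lambda$ and using (4) gives $\varphi(\lambda u)=\varphi(\lambda)\varphi(u)$.

Give two orthonormal gradients the weights $c$ and $1$. The output is $(\cos\omega,\sin\omega)$, where $\omega\in(0,\pi/2)$ is continuous in $c$. Equation (4) gives $\varphi(\tan\omega)=c\tan\omega$, so $\omega$ is injective in $c$. Letting $c$ range over $[1,2]$ shows that $\log\varphi$ is bounded on an interval. An additive function that is bounded on an interval is linear. Applied to $x\mapsto\log\varphi(e^x)$, this gives $\varphi(u)=u^{-\alpha}$ for some real α.

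*Step 4: the sign of α.* Give the gradients $(1,b)$ and $(1,-b)$ the weights $c$ and $1$, where $b>0$. By non-conflict, the output is a positive multiple of some $(1,y)$. By (4), this happens exactly when $|y|<\min\{b,1/b\}$ and
$$c=\psi_b(y):=\Big(\frac{1+by}{1-by}\Big)^{\alpha}\frac{b+y}{b-y}.$$
Each $c>0$ has exactly one output. So $\psi_b$ is a continuous bijection onto $(0,\infty)$, and hence monotone. Also $(\log\psi_b)'(0)=2\alpha b+2/b$.

If $\alpha=0$, then $\psi_2$ is bounded, a contradiction. Suppose $\alpha<0$. For $b<1$, the function $\psi_b$ tends to infinity at its right endpoint, so it is increasing. Letting $b\uparrow1$ gives $\alpha\ge-1$. For $b>1$ it tends to zero there, so it is decreasing. Letting $b\downarrow1$ gives $\alpha\le-1$. But $\alpha=-1$ makes $\psi_1$ constant. Thus $\alpha>0$, and (4) is (1). ∎

## C PROOF OF THEOREM 3

Place the rows of $\Xi\in\mathbb R^{n\times n}$ in a fixed $n$-dimensional space orthogonal to $s$ and $\bar s$. Given $\rho>0$, let $\mathcal E_n$ be the set of matrices whose rows have norm at most $2\rho$ and whose distinct rows have inner products in $[-1,1]$.

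**Lemma 3.** *Fix $s,\bar s$, a unit vector $e$ in their span, and $\rho,\Lambda,\Delta>0$. Suppose that for every $n$ there is $f:\mathbb R^{n\times n}\to\mathbb R$ such that:*

- *$f$ is $\Lambda$-Lipschitz in the norm $\|\cdot\|_F/\sqrt n$;*
- *$f(0)=0$, and $f(\Xi)=\Delta$ when every row has norm $\rho$;*
- *$f(\Xi)=\langle e,R(\nu[\Xi])-R(\nu[0])\rangle$ on $\mathcal E_n$.*

*Then the conclusion of Theorem 3 holds.*

*Proof.* When $4n$ divides $K$, the measure $\nu[\Xi]$ is realized by $K$ tasks of equal preference. For $\Xi\in\mathcal E_n$, these instances lie in one class $\mathcal M(B,\gamma)$ independent of $n$.

Let $\Xi_t$ have independent $N(0,t^2/n)$ entries. Gaussian tail bounds give $\Pr(\Xi_t\in\mathcal E_n)\ge0.99$ for large $n$, uniformly in $t\le\rho$. Put $F(t)=\mathbb Ef(\Xi_t)$ and $\tau=\Lambda\rho/n$. The Gaussian Poincaré inequality gives $\operatorname{Var}f(\Xi_t)\le\tau^2$.

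We have $|F(t)|\le\Lambda t$. The row norms of $\Xi_\rho$ converge to $\rho$ in mean square, so $F(\rho)\to\Delta$. With $t_0=\Delta/(4\Lambda)\le\rho/4$, it follows that $F(\rho)-F(t_0)\ge\Delta/2$ for large $n$. Divide $[t_0,\rho]$ into $J=\lfloor\Delta/(100\tau)\rfloor=\Theta(n)$ equal parts. Some part $[t,t']$ satisfies
$$F(t')-F(t)\ge50\tau,\qquad\zeta:=t'/t-1\le\rho/(Jt_0)=\mathcal O(1/n).$$

Consider an algorithm with at most $m$ passes that is $10\tau$-accurate with probability at least $2/3$, and let $\hat d$ be its output. By Chebyshev's inequality, on input $\Xi_t$ the number $\langle e,\hat d-R(\nu[0])\rangle$ is within $20\tau$ of $F(t)$ with probability at least $0.64$. The same holds at $t'$. The two intervals are disjoint, so the transcripts, including the random seed, have total variation distance at least $0.28$.

Each pass can be simulated by one product with $\Xi$ or $\Xi^\top$. We use the standard rotation-invariance argument for adaptive queries (see Braverman et al., 2020). Condition on the seed and the earlier answers. The block of $\Xi$ orthogonal to the earlier queries on both sides still has independent Gaussian entries, and the rest of $\Xi$ is known. In suitable orthonormal bases, the next query reveals at most one row or column of this block. It thus reveals at most $n$ fresh entries, and the same description holds afterwards.

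Each entry contributes relative entropy
$$\log(1+\zeta)+\tfrac12(1+\zeta)^{-2}-\tfrac12\le\zeta^2.$$
The chain rule and Pinsker's inequality give $mn\zeta^2\ge2(0.28)^2$. Hence $m=\Omega(n)$. ∎

Now let $R$ be as in Theorem 3. By Lemma 2, it fails the twin test for some $s,\bar s,\xi$. Let $d'\ne R(\nu[0])$ be the output on that instance, and put $\rho=\|\xi\|$. Reflecting $\xi$ shows that $d'\in\operatorname{span}\{s,\bar s\}$. If all rows of $\Xi$ have norm $\rho$, then $\nu[\Xi]$ is an average of isometric copies of this instance, each with output $d'$. Consistency gives $R(\nu[\Xi])=d'$.

Write $d'-R(\nu[0])=\Delta e$, with $\Delta>0$ and $\|e\|=1$. Define $f(\Xi)=\langle e,R(\nu[\tilde\Xi])-R(\nu[0])\rangle$, where $\tilde\Xi$ is obtained by projecting each row onto the ball of radius $2\rho$. Assumption 2 makes $f$ Lipschitz, so Lemma 3 applies. ∎

## D ALGORITHMS AND TRAINING RUNS

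**Proof of Proposition 1.** Let $P(u)=(\sum_ic_iu_i^{1-\alpha})^{1/(1-\alpha)}$, with the weighted geometric mean at $\alpha=1$, extended continuously to $u\ge0$. The set $\mathcal U=\{u\ge0:P(u)\ge1\}$ is closed, convex and closed upwards. By homogeneity, the least-norm point $\bar x$ of $\mathcal T=\{x:Gx\in\mathcal U\}$ has direction $R_\alpha(\mu)$.

Start at $x_0=0$. One forward pass determines $f_t=\min\{f:Gx_t+f\mathbf 1\in\mathcal U\}$. Stop if $f_t\le0$. Otherwise, take an inward supporting normal $w$ of $\mathcal U$ at $Gx_t+f_t\mathbf 1$. It is nonnegative, and we scale it to sum to one. One backward pass gives $a_t=G^\top w$, with $\|a_t\|\le B$. Let $x_{t+1}$ be the least-norm point of
$$\{y:\langle x_t,y-x_t\rangle\ge0,\ \ \langle a_t,y-x_t\rangle\ge f_t\}.$$
The second half-space contains $\mathcal T$ by the choice of $w$. The first contains $\mathcal T$ by induction, using the optimality condition of the previous projection. Consequently
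$$\|x_t-\bar x\|^2\le\|\bar x\|^2-\|x_t\|^2=:q_t\|\bar x\|^2,\qquad\|x_{t+1}\|^2\ge\|x_t\|^2+f_t^2/B^2 .$$
If the method stops, then $x_t\in\mathcal T$ and $\|x_t\|\le\|\bar x\|$, so $x_t=\bar x$.

Take a unit vector $z$ with $Gz\ge\gamma\mathbf 1$. When $f_t>0$, the point $x_t+f_tz/\gamma$ lies in $\mathcal T$. Therefore
$$f_t\ge\gamma(\|\bar x\|-\|x_t\|)\ge\gamma q_t\|\bar x\|/2.$$
This gives $q_{t+1}\le q_t-\gamma^2q_t^2/(4B^2)$, and so $q_t\le4B^2/(\gamma^2t)$. The direction of $x_t$ has error at most $2\sqrt{q_t}$. ∎

**Proof of Proposition 2.** The map $F(x)=x-\sum_ic_i\phi(\langle g_i,x\rangle)g_i$ is the gradient of a 1-strongly convex, $A$-smooth function, and $F(x^*)=0$. Thus $x\mapsto x-F(x)/A$ contracts by the factor $1-1/A$. Iterating it from zero proves (a).

For (b), both $x_t$ and $x_t^*:=x^*(\theta_t)$ have norm at most $M$. So each gradient moves by at most $L\eta M$ per step. Let $F_t$ be the map $F$ at $\theta_t$. Since $\phi\le M$ and $\phi$ is $(A-1)$-Lipschitz, strong convexity gives
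$$\|x^*_{t+1}-x_t^*\|\le\|F_{t+1}(x_t^*)-F_t(x_t^*)\|\le AM^2L\eta.$$
Smoothness gives $|\hat u_i-\langle\nabla l_i(\theta_{t+1}),x_t\rangle|\le M^2L\eta/2$. Hence $x_{t+1}$ is within $M^2L\eta/2$ of $x_t-F_{t+1}(x_t)/A$, and
$$\|x_{t+1}-x^*_{t+1}\|\le(1-1/A)\|x_t-x_t^*\|+AM^2L\eta .$$
Summing this recursion proves (b). ∎

**Proof of Corollary 1.** Run the method on $l_i(\theta)=\langle\sigma_i,\theta\rangle$, with $\sigma_i$ from Appendix A.1. Since $\epsilon\le2/5$, every step satisfies $\langle d_t,R(\nu_K)\rangle\ge1/2$. Put $\rho=12B/L$ and $j=\lceil4\rho/\eta\rceil$. The open balls of radius $\rho$ around $\theta_0,\theta_j,\theta_{2j},\dots$ are disjoint.

Suppose that the ball around one such $\theta_t$, with $t<T$, receives at most $\kappa K$ backward passes during the whole run. Apply Lemma 1 to their weight vectors, with $Z$ spanned by $\theta_t$, all query points and all forward directions. Add to $l_i$ the function
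$$\chi(\theta)\langle y_i,\theta-\theta_t\rangle,\qquad\chi(\theta)=\big(1-\|\theta-\theta_t\|^2/\rho^2\big)_+^2 .$$
Here $\|\nabla\chi\|\le2/\rho$ and $\nabla\chi$ is $(8/\rho^2)$-Lipschitz. The new losses are therefore smooth with constant $12B/\rho=L$.

At every query point, the added function has value zero and gradient $\chi(\theta)y_i$. This gradient is invisible to all forward passes and to the backward passes inside the ball, and it vanishes outside the ball. The run is unchanged. However, the gradients at $\theta_t$ now form $\mu'$, so $d_t$ is not $\epsilon$-accurate. Thus each of at least $\lfloor T/j\rfloor$ balls receives more than $\kappa K$ backward passes. ∎

## E VERIFICATION FOR THE NAMED RULES

**Stability.** When $\mu'$ is close enough to $\mu$ in Assumption 1, it contains every atom of $\mu$. The convex hull and the span are then unchanged. UPGrad and one-step DiBS-MTL are thus normalized expectations of a fixed bounded function. These expectations are nonzero, since they have positive inner product with any strict common descent direction. ConFIG solves a linear system that is nonsingular on the fixed span, with continuously varying coefficients and a nonzero right side. All three rules are stable.

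For $R_\alpha$, let $d$ and $d'$ be the outputs at $\mu$ and $\mu'$. The utilities $\langle g,d\rangle$ are bounded away from zero on the hull. So the gradient at $d$ of the objective for $\mu'$ is $\lambda d+b$, with $\lambda>0$ fixed and $b\to0$. Concavity gives $\langle\lambda d+b,d'-d\rangle\ge0$, and hence $\|d'-d\|\le2\|b\|/\lambda$.

**Table 1.** The rows for $R_\alpha$ and DiBS-MTL are immediate. For ConFIG, the $j$-th pair contributes a constant multiple of
$$\Big(\frac{x_1}{\sqrt{1+r_j}}-1\Big)^2+\frac{\langle\xi_j,x\rangle^2}{1+r_j}.$$
The least-norm minimizer is therefore $\Phi e_1+e_2$, with the stated $\Phi$.

For PCGrad and UPGrad, the gradient $e_1+\xi_j$ can conflict only with its twin $e_1-\xi_j$. Removing that conflict gives
$$(1+\lambda_j)e_1+(1-\lambda_j)\xi_j,\qquad\lambda_j=(r_j-1)_+/(r_j+1).$$
This vector has nonnegative inner product with every gradient. It is thus both the projection onto the cone and the result of PCGrad in every order. The gradient $e_2$ is unchanged, and averaging gives the stated $\Phi$.

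**Proof of Corollary 2.** The case $n=1$, $r_1=3$ shows that each method reacts to a split. Theorem 1(a) and Corollary 1 apply directly to UPGrad, ConFIG and one-step DiBS-MTL.

PCGrad depends on the list of tasks as well as its empirical law. It commutes with isometries, so it suffices to check the two uses of stability in Lemma 1 for this split. On $\nu_K$ there is no conflict, and PCGrad returns the direction of the mean gradient. On $\mu'$, all but an $\mathcal O(\kappa)$ fraction of the gradients equal $e_2$ or $e_1\pm\xi_1$, in proportions within $\mathcal O(\kappa)$ of $\frac12,\frac14,\frac14$. With probability $1-\mathcal O(\kappa)$, the first conflict met by $e_1\pm\xi_1$ is with its twin. The projected vector then conflicts with nothing in the convex hull. Projections do not increase norms, so the expected output is within $\mathcal O(\kappa)$ of that in Table 1. Lemma 1 and its two consequences follow.

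For the randomized bound, take $\rho=\sqrt3$ and clip the row norms at $2\rho$ in Table 1. Each $\Phi$ is then an average of Lipschitz functions of the row norms, or a ratio of two such averages with denominator bounded away from zero. Let $p(\Xi)$ be the direction of $\Phi e_1+e_2$. Let $e$ be the direction of $p(\Xi)-p(0)$ when all $r_j=3$. The function $f(\Xi)=\langle e,p(\Xi)-p(0)\rangle$ satisfies the hypotheses of Lemma 3. ∎
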